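# The James–Stein Saving under Unknown Separable Covariance: Mean Matrices and Arrays from Few Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper treats the estimation of a normal mean matrix or array under invariant quadratic loss when the covariance is a Kronecker product of arbitrary unknown factors. Let $d$ be the number of entries, $p$ the longest side, $n$ the residual degrees of freedom, and $\nu=nd/p-p$. For $d\ge3$, and once $\nu$ exceeds a non-explicit constant depending only on $\varepsilon$, we construct an exactly minimax estimator whose risk saving is, at every parameter point, at least $1-\varepsilon$ times that of the James–Stein estimator with known covariance. Thus three observations suffice for large square matrices, and two for large cubic arrays. For matrices with both sides large, a second estimator also adapts to means of a fixed low rank. Conversely, $\nu\to\infty$ is necessary for James–Stein type estimators based on a quadratic form, and when $\nu<0$ no estimator with bounded risk saves more than the fraction $1+\nu/p$ of the risk.

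*AMS 2020 subject classifications:* Primary 62C20; secondary 62H12, 62J07.

*Key words and phrases:* Array normal model, high dimension, invariant loss, Kronecker covariance, Mahalanobis norm, minimaxity, shrinkage estimator.

## 1 Introduction

The gain from shrinkage grows with the dimension, but with an unknown covariance the classical estimators need more observations than variables. Chételat and Wells (2012) removed this requirement by means of the Moore–Penrose inverse. Tsukuma and Kubokawa (2014) did so for a mean matrix with independent rows. The usual model for matrix- and array-valued data, however, allows correlation in every direction. We ask how much of the Stein effect survives when all these correlations are unknown and the sample is very small.

Consider real arrays of size $p_1\times\cdots\times p_k$ with all $p_i\ge2$. Put $d=\prod_ip_i$ and $p=\max_ip_i$. We observe independent arrays
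$$X\sim\mathcal N(\Theta,\Omega),\qquad Y_1,\dots,Y_n\sim\mathcal N(0,\Omega),\qquad \Omega=\Sigma_1\otimes\cdots\otimes\Sigma_k. \tag{1.1}$$
The mean $\Theta$ and the positive definite matrices $\Sigma_i$ are unknown, and $\Sigma_i$ acts on the $i$-th index, or *mode*. This is the canonical form of a sample of $n+1$ arrays. The loss is
$$\|\delta-\Theta\|_\Omega^2,\qquad\text{where }\|x\|_\Omega^2=\langle x,\Omega^{-1}x\rangle .$$
The Euclidean norm is written $|x|$.

The estimator $X$ is minimax with constant risk $d$. We call $\Delta(\delta)=d-R(\delta,\Theta|\Omega)$ the *saving* of $\delta$, so that $\delta$ is minimax exactly when $\Delta(\delta)\ge0$ everywhere. For $d\ge3$ and known $\Omega$, the James–Stein (1961) estimator saves
$$\Delta^{JS}=(d-2)^2E\|X\|_\Omega^{-2},$$
which equals $d-2$ at $\Theta=0$.

A mode-$i$ *fibre* is a vector obtained by fixing all indices except the $i$-th. The residual arrays contain $N=nd/p$ fibres along the longest mode. Define
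$$\nu=N-p. \tag{1.2}$$
For $k=1$ and $\nu\ge0$, James and Stein obtained the saving $\{(\nu+1)/(\nu+3)\}\Delta^{JS}$ with unknown covariance. For $k\ge2$ the $N$ fibres have unknown and arbitrarily strong correlations, so there is no Wishart matrix with $N$ degrees of freedom. Nevertheless, $\nu$ still governs the problem.

1. If $d\ge3$ and $\nu\ge\nu_0(\varepsilon)$, an estimator has $\Delta\ge(1-\varepsilon)\Delta^{JS}$ for all $(\Theta,\Omega)$. The constant $\nu_0(\varepsilon)$ does not depend on $k$, $n$ or the $p_i$ (Theorem 4.1).
2. For matrices with both sides and $\nu$ large, depending on $r$ and $\varepsilon$, such an estimator can also have risk at most $\varepsilon d$ at every mean of rank at most $r$, whatever its magnitude (Theorem 4.2).
3. For James–Stein type estimators based on a quadratic form, the guaranteed fraction of $\Delta^{JS}$ can tend to one only if $\nu\to\infty$ (Theorem 5.1). If $\nu<0$, every estimator with bounded risk saves at most $dN/p$ (Theorem 5.2).

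The constants are not explicit, and our construction requires very large $\nu$. The results describe what is attainable and are not offered as a practical recipe.

We know of no earlier dominance result for (1.1) with $k\ge2$ that exploits the structure while leaving every factor unknown. One may ignore the structure and apply the Chételat–Wells estimator to the vectorized data. That needs $n\ge3$ and, by Theorem 5.2, saves at most $n$ out of $d$. Our estimator saves nearly $d$ at $\Theta=0$.

Work on separable models has concentrated on estimating $\Omega$. Gerard and Hoff (2015) studied equivariant minimax estimation. Existence of the maximum likelihood estimator was investigated by Drton, Kuriki and Hoff (2021), and settled by Derksen and Makam (2021) and Derksen, Makam and Walter (2022). Franks et al. (2021) gave error bounds free of condition numbers. He and Cheng (2026) obtained such bounds when $N/p$ exceeds a large multiple of $k^2$, with relative operator-norm error of order $(p/N)^{1/2}$ for the largest factor. These bounds hold with high probability and vanish only when $N/p\to\infty$. Our results are inequalities between risks, allow $N/p\to1$, and cover matrix models whose likelihood is unbounded.

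Section 2 reduces the problem to the estimation of a Mahalanobis norm, and Section 3 constructs estimators of that norm. Section 4 gives the dominance results and examples. Section 5 treats positive-part estimators and the limits of improvement. The longer proofs are in Section 6.

## 2 A Motivation from the Risk Function

Write $Y=(Y_1,\dots,Y_n)$. The following consequence of Stein's (1981) identity covers both of our estimators.

**Proposition 2.1** *Let $\mathcal L$ be a linear map depending on $Y$. Let $\mathcal P$ be an idempotent linear map of constant rank $d_0\ge3$, depending on $(Y,\mathcal LX)$, with $\mathcal{LP}=0$. Let $F$ be a nonnegative quadratic form depending on $Y$, and put $R=\mathcal PX$. If $1/F(R)$ and $\|R\|_\Omega^2/F(R)^2$ are integrable, then $\delta=X-(d_0-2)R/F(R)$ satisfies*
$$\Delta(\delta)=(d_0-2)^2E\Big[\frac2{F(R)}-\frac{\|R\|_\Omega^2}{F(R)^2}\Big]. \tag{2.1}$$

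**Proof.** Change coordinates so that $\Omega=I$. Given $(Y,\mathcal LX)$, the component of $X-\Theta$ in $\ker\mathcal L$ is standard normal. For $a>0$ the field $\mathcal Px/\{F(\mathcal Px)+a\}$ takes values in $\ker\mathcal L$. Its divergence along that space is $d_0/(F+a)-2F/(F+a)^2$. Apply Stein's identity, let $a\downarrow0$ by dominated convergence, and expand the loss. □

With $\mathcal L=0$ and $\mathcal P=I$ we obtain the James–Stein type estimator
$$\delta^{SH}=\Big(1-\frac{d-2}{F(X)}\Big)X, \tag{2.2}$$
for which
$$\Delta(\delta^{SH})=(d-2)^2E\bigg[\frac1{\|X\|_\Omega^2}\Big\{1-\Big(\frac{\|X\|_\Omega^2}{F(X)}-1\Big)^2\Big\}\bigg]. \tag{2.3}$$
This holds whenever $d\ge3$ and the risk is finite, because the Schwarz inequality then makes $1/F(X)$ integrable.

Since $X$ is independent of $Y$, the relevant quantity is
$$e(F)=\sup_\Omega\ \sup_{x\ne0}\ E\Big(\frac{\|x\|_\Omega^2}{F(x)}-1\Big)^2 .$$
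The supremum over $x$ is outside the expectation. Hence $F$ need not be a good estimate of the whole form $\Omega^{-1}$, and it may even have very low rank.

## 3 A General Class of Estimators of the Mahalanobis Norm

If $n\ge d$, let $S=\sum_j\mathrm{vec}(Y_j)\mathrm{vec}(Y_j)^t$. Since $\|x\|_\Omega^2/\langle x,S^{-1}x\rangle\sim\chi^2_{n-d+1}$, the classical choice
$$F(x)=(n-d+3)\langle x,S^{-1}x\rangle \tag{3.1}$$
has $e(F)=2/(n-d+3)$. We now treat $k\ge2$ with $d$ and $\nu$ large.

### 3.1 Reduction to one residual array

Stack the first $n'=\min(n,\lfloor3d/4\rfloor)$ residual arrays along a new mode, omitted if $n'=1$. The result is a single array with covariance $\Omega\otimes I_{n'}$. Identify $x$ with $x\otimes(1,0,\dots,0)^t$, which has the same Mahalanobis norm.

For a single array, (1.2) is the minimum over the modes of the number of fibres minus their length. For the new mode this difference is $d-n'\ge d/4$. For an old mode it is at least $\nu$ if $n'=n$, and at least $2n'-d/2\ge d-2$ otherwise.

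Next, as long as there are five or more modes, merge the two shortest. Separability is preserved. The merged mode has at least twice as many fibres as its length, so its difference is at least $(d/2)^{1/2}$.

We arrive at a single array whose index (1.2) is at least
$$\min\{\nu,\ d/4,\ (d/2)^{1/2}\}. \tag{3.2}$$
It has three or four modes, since a single vector or matrix has nonpositive index. In Section 3.2 the symbols $Y,k,p_i,d,\nu$ refer to this array, with $p_1\ge\cdots\ge p_k\ge2$.

### 3.2 The construction

Choose integers $K,J,h\ge2$ and put $\ell=h^{KJ}$. Declare each mode *long* or *short*, with modes 1 and 2 long. We require
$$\nu\ge\ell,\qquad p_i\ge2\ell+K\ \text{ for long modes},\qquad p_2\ge Jp_i^2\ \text{ for short modes}.$$
Put $K_i=K$ for a long mode and $K_i=p_i$ for a short mode.

**Step 1: a random subspace in each mode.** Let $i$ be long. Its partner is $i'=2$ if $i=1$, and $i'=1$ otherwise. Cut $Y$ into $p_{i'}\times p_i$ slices $M_1,M_2,\dots$, ordered lexicographically by the remaining indices. There are at least two slices. Placed one below another, they form the *mode-$i$ stack*, whose rows are the mode-$i$ fibres.

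Call the first $p_i-K$ rows of the stack *used*, and let the columns of the $p_i\times K$ matrix $W_i$ span their null space. For a short mode, nothing is used and $W_i=I$. Let $f$ be the number of entries of $Y$ used by no mode.

**Step 2: an artificial sample $y_1,\dots,y_{K_iJ}$ in $\mathbb R^{K_i}$.** For a long mode, write $p_i-K=(c_0-1)p_{i'}+b_0$ with $0\le b_0<p_{i'}$, and set
$$(c,b)=\begin{cases}(c_0,b_0)&\text{if }c_0\ge2\text{ and }b_0+\ell\le p_{i'},\\ (c_0+1,0)&\text{otherwise.}\end{cases}$$
In the second case $b_0\ge\ell$, and $M_c$ exists because either $c=2$ or fewer than $\ell\le\nu$ rows of $M_{c_0}$ are unused. In both cases:

- $c\ge2$ and $b+\ell\le\min(p_i,p_{i'})$;
- the first $b+\ell$ rows of each of $M_1,\dots,M_{c-1}$ are used;
- exactly the first $b$ rows of $M_c$ are used.

Let $w_a\ne0$ in $\mathbb R^{p_{i'}}$ be supported on the first $b+h^a$ coordinates and orthogonal to the first $b+h^a-1$ columns of $M_1$. Define $y_a=W_i^tM_c^tw_a$.

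For a short mode $i$, consider the subarray in modes $1,2,i$, with any remaining index fixed at 1. Let $w_a\ne0$ in $\mathbb R^{p_1}$ be supported on the first $(a-1)p_i+1$ coordinates and orthogonal to all $Y[\cdot,a',j]$ with $a'<a$ and $j\le p_i$. Define $y_a=(w_a^tY[\cdot,a,j])_{j\le p_i}$.

**Step 3: the shape of each factor.** Divide the last $(K_i-1)J$ of the $y_a$ into $J$ groups of size $K_i-1$. Let $v_j\ne0$ be orthogonal to the $j$-th group, and set
$$\Gamma_i=\sum_{a=1}^J\frac{y_ay_a^t}{\prod_{j=1}^J|v_j^ty_a|^{2/J}},\qquad A_i=W_i\Gamma_i^{-1}W_i^t .$$

**Step 4: the overall scale.** Define
$$F(x)=f\,\frac{\langle x,(A_1\otimes\cdots\otimes A_k)x\rangle}{\langle Y,(A_1\otimes\cdots\otimes A_k)Y\rangle}. \tag{3.3}$$
The arbitrary choices of bases and lengths cancel in (3.3).

Step 1 yields subspaces that are uniformly distributed in the unknown geometry of $\Omega$. They preserve norms in the manner of Johnson and Lindenstrauss (1984). In Step 2 for a long mode, the growing supports make the $w_a$ nearly orthogonal in that geometry, so the $y_a$ have nearly independent directions. Step 3 uses directions only, as does Tyler's (1987) estimator. Like the estimators of Gerard and Hoff (2015), $F$ is equivariant under lower triangular transformations of each mode.

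**Theorem 3.1** *For every $\varepsilon>0$ there is $\nu_0(\varepsilon)$ with the following property. In every model (1.1) with $\nu\ge\nu_0(\varepsilon)$, one of the forms (3.1) or (3.3) satisfies $e(F)\le\varepsilon$. The choice of form and tuning depends only on $\varepsilon$, $n$ and the $p_i$.*

## 4 Unified Dominance Results

**Theorem 4.1** *Let $0<\varepsilon<1$, $d\ge3$ and $\nu\ge\nu_0(\varepsilon)$, and take $F$ from Theorem 3.1. Then $\delta^{SH}$ is minimax, and for all $(\Theta,\Omega)$,*
$$\Delta(\delta^{SH})\ge(1-\varepsilon)\Delta^{JS}.$$
*In particular, with $\lambda=\|\Theta\|_\Omega^2$,*
$$R(\delta^{SH},\Theta|\Omega)\le\frac{d\lambda}{d+\lambda}+\varepsilon d+2. \tag{4.1}$$

**Proof.** Conditioning on $X$ shows that the risk is finite, and (2.3) then gives the first inequality. The Poisson mixture representation of $\|X\|_\Omega^2$ and Jensen's inequality give $(d-2)^2/(d-2+\lambda)\le\Delta^{JS}\le d-2$. This yields (4.1). □

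With $\Omega$ known, the minimax risk over $\{\lambda\le cd\}$ is $\{c/(1+c)+o(1)\}d$ as $d\to\infty$ (Pinsker, 1980). By (4.1), this bound is attained as $d,\nu\to\infty$ without knowledge of $c$ or $\Omega$.

The advantage of the matrix shrinkage of Efron and Morris (1972) is that it remains effective for large means of low rank. We next recover this property when both covariance factors are unknown.

Let $X$ be $m\times p$ with $m\le p$, so that $\nu=nm-p$. No modes are merged in Section 3.1, and we declare both matrix modes long. Then (3.3) has the form $F(x)=\mathrm{tr}(AxBx^t)$. Fix $s<K$. In the stack whose rows are the rows of the $Y_j$, let the columns of the $p\times s$ matrix $V$ span the null space of the first $p-s$ rows. Define
$$P=XV(V^tX^tAXV)^{-1}V^tX^tA,\qquad R=(I_m-P)X,$$
$$\delta^{LR}=X-\frac{(m-s)(p-s)-2}{F(R)}\,R. \tag{4.2}$$
Thus $\delta^{LR}$ shrinks $X$ toward the rank-$s$ matrix $PX$, a two-sided sketch of the kind used by Clarkson and Woodruff (2009). Put
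$$\tau_r(x)=\min\{\|x-M\|_\Omega^2:\ \mathrm{rank}\,M\le r\}.$$

**Theorem 4.2** *For every integer $r\ge0$ and $0<\varepsilon<1$ there is $\nu_1(r,\varepsilon)$ such that, if $\min(m,\nu)\ge\nu_1(r,\varepsilon)$, the tuning of (4.2) can be chosen so that for all $(\Theta,\Omega)$,*
$$\Delta(\delta^{LR})\ge(1-\varepsilon)d^2E[1/\tau_r(X)].$$
*Consequently $\delta^{LR}$ is minimax, $\Delta(\delta^{LR})\ge(1-\varepsilon)\Delta^{JS}$, and*
$$R(\delta^{LR},\Theta|\Omega)\le\frac{d\,\tau_r(\Theta)}{d+\tau_r(\Theta)}+\varepsilon d .$$

**Example 4.1** Three observations of an $m\times p$ matrix give $n=2$ and $\nu=2m-p$. Both theorems apply when $m\le p\le2m-C$, for a constant $C=C(r,\varepsilon)$. In contrast, the likelihood of the residual matrices is unbounded whenever $p-m>\gcd(m,p)$, by Theorem 1.1 of Derksen, Makam and Walter (2022). For large $3t\times5t$ matrices, almost the full saving is therefore available although $\Omega$ has no maximum likelihood estimator. □

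**Example 4.2** Two observations give $n=1$. Then $\nu=p^2-p$ for a $p\times p\times p$ array, and $\nu=p$ for a $p\times p\times2$ array. Theorem 4.1 applies to both for large $p$. □

## 5 Positive-part Estimators and Limits of Improvement

The sign-change argument of Baranchik (1964), also used by Tsukuma and Kubokawa (2014), applies to (2.2).

**Proposition 5.1** *In Theorem 4.1, let $\psi=1-(d-2)/F(X)$ and $\psi_+=\max(\psi,0)$. Then $\psi_+X$ dominates $\delta^{SH}=\psi X$.*

**Proof.** Take $\Omega=I$. The risk difference is
$$E[(\psi_+^2-\psi^2)|X|^2]-2E[(\psi_+-\psi)\langle X,\Theta\rangle].$$
The first term is negative. Since $\psi$ is even in $X$, symmetrization turns the second expectation into the integral of a nonnegative function times $\langle x,\Theta\rangle\sinh\langle x,\Theta\rangle\ge0$. □

The next two theorems hold for all $n$ and all array sizes.

**Theorem 5.1** *Put $\nu_*=\max(\nu+1,0)$. Every nonnegative statistic $F(x)=F(x;Y)$ has $e(F)\ge2/(\nu_*+2)$. If $d\ge3$ and $F$ is a nonnegative quadratic form, the estimator (2.2) satisfies*
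$$\inf_{\Theta,\Omega}\ \Delta(\delta^{SH})/\Delta^{JS}\le\nu_*/(\nu_*+2).$$

Hence, along any sequence of models, $e(F)\to0$ is possible if and only if $\nu\to\infty$. The same condition is necessary and sufficient for estimators (2.2) to guarantee a fraction of $\Delta^{JS}$ tending to one.

**Theorem 5.2** *Let $\nu<0$, and let $\delta$ be any estimator whose risk is bounded over all $(\Theta,\Omega)$ in (1.1). Then, almost surely, every fibre of $\delta-X$ along the longest mode lies in the span of the $N$ residual fibres along that mode. Moreover, $\Delta(\delta)\le dN/p$ at every parameter point.*

Shrinking only within the range of the residuals, as the Moore–Penrose estimators do, is therefore unavoidable.

For $m\times p$ matrices with $n\ge2$ fixed, $m\to\infty$ and $p/m\to\rho\ge1$, Theorems 4.1 and 5.2 give a sharp threshold among all estimators. A fraction of $\Delta^{JS}$ tending to one can be guaranteed if $\rho<n$, and cannot if $\rho>n$. For estimators outside the class (2.2), we do not settle the boundary case in which $\nu$ is bounded above and $\nu/p\to0$. That case includes two observations of a square matrix.

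## 6 Proofs

### 6.1 Proof of Theorem 3.1

Suppose that the assertion fails for some $\varepsilon$ along a sequence of models with $\nu\to\infty$. By (3.1), $n-d$ is bounded above. Hence $k\ge2$ eventually, and $d\to\infty$ because $\nu\le nd$.

By (3.2) we may work with single arrays having $k\in\{3,4\}$ and $\nu\to\infty$. Then $p_2\to\infty$, since $\nu\le p_2^3$. Pass to a subsequence on which $k$ is constant and each $p_i$ either tends to infinity or is constant. Declare these modes long and short, respectively. For fixed $K,J,h$, the requirements of Section 3.2 hold eventually.

We write $\xi\approx1$ if, for every $q\ge1$, $E|\xi-1|^q$ tends to zero when upper limits are taken first along the sequence, then as $h\to\infty$, then as $J\to\infty$, and finally as $K\to\infty$. The convergence must be uniform in $\Omega$ and in any nonrandom array $x$ involved. This relation is preserved by products and by sandwiching. It is also preserved by reciprocals when $\xi\ge1$. It suffices to prove $\|x\|_\Omega^2/F(x)\approx1$.

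Let $\Sigma_i=L_iL_i^t$ be the Cholesky decomposition. Write $Y=(\bigotimes L_i)Z$ and $x=(\bigotimes L_i)\tilde x$. Then $Z$ has independent standard normal entries, and $\|x\|_\Omega=|\tilde x|$. The slices for a long mode $i$ satisfy
$$M_c(Y)=L_{i'}\Big\{\sum_{c'\le c}\gamma_{cc'}M_{c'}(Z)\Big\}L_i^t,\qquad\gamma_{cc}>0. \tag{6.1}$$
Thus the stack of $Y$ is the stack of $Z$ multiplied on the left by a nonsingular lower triangular matrix and on the right by $L_i^t$. It follows that
$$L_i^tW_i=U_iC_i,$$
where $C_i$ is nonsingular and $U_i$ is $(p_i/K)^{1/2}$ times an orthonormal basis of the null space of the used rows of $Z$. We choose $U_i$ as a function of those rows. For a short mode, put $U_i=I$ and $C_i=L_i^t$. Define
$$\Pi_i=U_iU_i^t,\qquad |z|_\Pi^2=\langle z,(\Pi_1\otimes\cdots\otimes\Pi_k)z\rangle .$$
The range of each $\Pi_i$ is uniformly distributed, but different $\Pi_i$ are in general dependent.

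**Lemma 6.1** *The matrix $L_i^tA_iL_i$ is a positive multiple of a matrix lying between $\Pi_i$ and $\kappa_i\Pi_i$, where $\kappa_i\ge1$ and $\kappa_i\approx1$. Hence, with $\kappa=\prod_i\kappa_i$, simultaneously for all $x$,*
$$\kappa^{-1}\frac{|Z|_\Pi^2}{f}F(x)\ \le\ |\tilde x|_\Pi^2\ \le\ \kappa\frac{|Z|_\Pi^2}{f}F(x). \tag{6.2}$$

**Proof.** We first show that $y_a=\rho_aC_i^tg_a$, with nonzero scalars $\rho_a$ and vectors $g_a$ whose law is free of $\Omega$.

For a short mode, $\tilde w_a=L_1^tw_a$ satisfies for $Z$ the support and orthogonality conditions that define $w_a$ for $Y$. Its direction is therefore a function of the $Z[\cdot,a',\cdot]$ with $a'<a$, and these entries make no contribution to $y_a$. With $\tilde w_a$ normalized to unit length, we may take $g_a=(\tilde w_a^tZ[\cdot,a,j])_j$. Successive conditioning shows that the $g_a$ are independent and standard normal.

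For a long mode, $\tilde w_a=L_{i'}^tw_a$ is the left null vector of the leading $(b+h^a)\times(b+h^a-1)$ block of $M_1(Z)$, padded with zeros. Let $e_a\in\mathbb R^\ell$ be its restriction to coordinates $b+1,\dots,b+\ell$, normalized to unit length. Up to sign, $e_a$ is uniform on the unit sphere of the first $h^a$ coordinates.

In (6.1), $U_i$ annihilates every used row. By the properties listed in Step 2, we may take $g_a=G^te_a$, where $G$ consists of rows $b+1,\dots,b+\ell$ of $(K/p_i)^{1/2}M_c(Z)U_i$. Given $M_1(Z)$ and the used rows, $G$ has independent standard normal entries. Hence, given the $e_a$,
$$(g_a)_a\sim\mathcal N(0,\Lambda\otimes I_K),\qquad\Lambda=(e_a^te_{a'}).$$

For either kind of mode, $\Gamma_i$ is now a positive multiple of $C_i^t\tilde\Gamma C_i$, where
$$\tilde\Gamma=\frac1J\sum_{a=1}^JH_a\hat g_a\hat g_a^t,\qquad \hat g_a=\frac{g_a}{|g_a|},\qquad H_a=\prod_{j=1}^J|\hat v_j^t\hat g_a|^{-2/J}\ge1,$$
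and $\hat v_j$ is a unit normal to the $j$-th group of the $g_a$. Thus $L_i^tA_iL_i$ is a positive multiple of $U_i\tilde\Gamma^{-1}U_i^t$. Take $\kappa_i=\lambda_{\max}(\tilde\Gamma)/\lambda_{\min}(\tilde\Gamma)$.

Suppose first that the $g_a$ are independent and standard normal, and denote expectation in this case by $E_0$. Let $u$ be one coordinate of a uniform unit vector in $\mathbb R^{K_i}$. For every $z>0$, as $J\to\infty$,
$$E_0H_a^z=(E|u|^{-2z/J})^J\to H^z,\qquad H=\exp(-2E\log|u|).$$
So $H_a\to H$ in every $L^q$. Minkowski's inequality and the law of large numbers give $\tilde\Gamma\to(H/K_i)I$ in every $L^q$.

Also $\tilde\Gamma\ge J^{-1}\sum_{a\le J}\hat g_a\hat g_a^t$. For a block of $J_0$ vectors,
$$\sum\hat g_a\hat g_a^t\ge\Big(\sum g_ag_a^t\Big)\Big/\max|g_a|^2 .$$
The inverse of the right side has a finite $q$-th moment when $J_0$ is large, as an inverse Wishart matrix has moments of any given order for enough degrees of freedom. Splitting the sum into such blocks and using the convexity of $1/\lambda_{\min}$ shows that $1/\lambda_{\min}(\tilde\Gamma)$ stays bounded in $L^q$. Therefore $E_0(\kappa_i-1)^q\to0$ as $J\to\infty$. This settles the short modes.

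For a long mode, put $T=KJ$ and $\bar\lambda=\lambda_{\max}(\Lambda)\le T$. The density of $\mathcal N(0,\Lambda\otimes I_K)$ is at most $(\bar\lambda^T/\det\Lambda)^{K/2}$ times that of $\mathcal N(0,\bar\lambda I)$. As $\kappa_i$ is scale invariant,
$$E(\kappa_i-1)^q\le E\big[(\bar\lambda^T/\det\Lambda)^{K/2}\big]\,E_0(\kappa_i-1)^q. \tag{6.3}$$
Let $\beta_a$ be the squared length of $e_a$ outside its first $h^{a-1}$ coordinates. Then
$$\beta_a\sim\mathrm{Beta}\Big(\frac{h^a-h^{a-1}}2,\frac{h^{a-1}}2\Big),\qquad \det\Lambda\ge\prod_a\beta_a,\qquad \Lambda_{a'a}^2\le1-\beta_a\quad(a'<a).$$
As $h\to\infty$, each $1/\beta_a$ tends to one in every $L^q$. So the first factor on the right of (6.3) tends to one, and $\kappa_i\approx1$. Inequality (6.2) follows from (3.3). □

The next lemma deals with the dependence among the $\Pi_i$. For a subspace $\mathcal H\subset\mathbb R^{p_i}$, let $D_i(\mathcal H)$ be the least $D\ge1$ such that $D^{-1}|y|^2\le y^t\Pi_iy\le D|y|^2$ on $\mathcal H$.

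**Lemma 6.2** *Fix a long mode $i$ and integers $t,j\ge1$. Let $\mathcal R$ consist of the row spaces of at most three nonrandom initial segments of stacks of $Z$ for modes other than $i$. Let subspaces $\mathcal H_c$ of dimension at most $t$, and weights $\omega_c\ge0$ with sum one, be functions of $\mathcal R$. Then, uniformly in these choices,*
$$\sum_c\omega_cD_i(\mathcal H_c)^j\approx1 .$$
*Consequently, for nonrandom $z\ne0$, both $|z|_\Pi^2/|z|^2\approx1$ and $|z|^2/|z|_\Pi^2\approx1$.*

**Proof.** Membership of a fibre in a lexicographic initial segment depends on its $i$-th index only through whether that index is below, at or above one fixed value. So $\{1,\dots,p_i\}$ splits into at most seven intervals such that moving the $i$-th index within an interval changes no membership.

Let $O$ be uniform on the corresponding group of block-diagonal orthogonal matrices, and independent of $Z$. Applying $O$ to $Z$ in mode $i$ preserves the law of $Z$, fixes $\mathcal R$, and replaces $\Pi_i$ by $O\Pi_iO^t$. Hence, for $\phi(D)=(D^j-1)^q$,
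$$E\sum_c\omega_c\phi\{D_i(\mathcal H_c)\}=E\sum_c\omega_c\phi\{D_i(O^t\mathcal H_c)\}. \tag{6.4}$$

In each block, enlarge the projection of $\mathcal H_c$ to a subspace whose dimension is the smaller of $t$ and the block size. Let $\mathcal H_c^+\supset\mathcal H_c$ be the direct sum of these subspaces. Given $Z$, the law of $O^t\mathcal H_c^+$ depends on neither $Z$ nor $c$. Thus (6.4) is at most $E\phi\{D_i(\mathcal H^*)\}$, where $\mathcal H^*$ is independent of $Z$ and has dimension $t'\le7t$.

The range of $\Pi_i$ is uniform. To compute the last expectation we may therefore take this range to be the first $K$ coordinates, and $\mathcal H^*$ to be the range of a $p_i\times t'$ standard normal matrix $G$. Let $G_K$ be its first $K$ rows. For $y=Gu$,
$$\frac{y^t\Pi_iy}{|y|^2}=\frac{u^t(G_K^tG_K/K)u}{u^t(G^tG/p_i)u}.$$
Both normalized Wishart matrices, and their inverses, tend to $I_{t'}$ in every $L^q$. Jensen's inequality now gives the first assertion.

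For the second, apply $\Pi_1^{1/2},\dots,\Pi_k^{1/2}$ to $z$ in turn. At a long mode $i$, let $\mathcal H_c$ be the lines spanned by the current mode-$i$ fibres, with weights proportional to their squared lengths. These are functions of the earlier $\Pi_l$. The factor by which the squared norm changes, and its reciprocal, are both at most $\sum_c\omega_cD_i(\mathcal H_c)$. Multiply these bounds over the modes. □

**Lemma 6.3** $|Z|_\Pi^2/f\approx1$.

**Proof.** For a set $\mathcal E$ of positions, let $Z_{\mathcal E}$ equal $Z$ on $\mathcal E$ and zero elsewhere. If $\mathcal E$ is a union of fibres used by one mode, then $|Z_{\mathcal E}|_\Pi=0$. Let $\mu=\nu+K$ be the number of mode-1 fibres not used by mode 1.

For a long mode $i\ge2$, the used positions form the rectangle $\mathcal I_i\times\{1,\dots,p_i\}$, with $\mathcal I_i=\{1,\dots,p_i-K\}$. It lies in the $(1,i)$-plane on which all other indices equal 1. Mode 1 uses the first $t_i\ge1$ mode-1 fibres of this plane. Put $\mathcal J_i=\{t_i+1,\dots,p_i\}$.

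The positions of the array are then partitioned into those used by mode 1, the rectangles $\mathcal I_i\times\mathcal J_i$, and the set $\mathcal E_0$ of $f$ unused positions. We have $|\mathcal J_2|\le K$. For $i\ge3$, each mode-1 fibre in the $(1,i)$-plane is the first row of a slice of the mode-1 stack. Hence $p_1\ge\max(t_i-1,1)p_2$, and
$$p_1\ge t_ip_2/2,\qquad\mu\ge(p_i-t_i)p_2\qquad(i\ge3). \tag{6.5}$$
In particular, $f\ge p_1\mu(1-K/\mu-2/p_2)$.

The array $Z_{\mathcal E_0}$ is independent of $(\Pi_1,\dots,\Pi_k)$, and $|Z_{\mathcal E_0}|^2\sim\chi^2_f$. Lemma 6.2 gives $|Z_{\mathcal E_0}|_\Pi^2/f\approx1$. It remains to show that each $|Z_{\mathcal I_i\times\mathcal J_i}|_\Pi^2$ has $L^q$ norm $o(p_1\mu)$.

For any rectangle $\mathcal I\times\mathcal J$ in the $(1,i)$-plane,
$$|Z_{\mathcal I\times\mathcal J}|_\Pi^2\le\|Z[\mathcal I,\mathcal J]\|_{op}^2\sum_{a\in\mathcal I}(\Pi_1)_{aa}\sum_{a\in\mathcal J}(\Pi_i)_{aa}\prod_{l\ne1,i}(\Pi_l)_{11}.$$
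The diagonal entries of the $\Pi_l$ have bounded moments of every order. The squared operator norm has $L^q$ norm $O(|\mathcal I|+|\mathcal J|)$. By Hölder's inequality, the left side has $L^q$ norm
$$O\{|\mathcal I|\,|\mathcal J|\,(|\mathcal I|+|\mathcal J|)\}. \tag{6.6}$$

Let $i\ge3$. The whole rectangle used by mode $i$ has seminorm zero, so we may replace $\mathcal J_i$ by its complement. With $t_*=\min(t_i,p_i-t_i)$, (6.6) gives $O(p_i^2t_*)$. By (6.5), $p_1\mu\ge p_2^2p_it_*/4$. The bound is therefore $O(p_1\mu/p_2)$.

Let $i=2$. The set $\mathcal J_2$ is empty unless $p_1<p_2+K$. In that case, $\mathcal I_2\times\mathcal J_2$ is obtained from at most $K$ whole mode-1 fibres by deleting at most $2K$ entries from each. The deleted rectangle contributes $O(K^3)$ by (6.6). Each whole fibre $z$ is independent of $\Pi_1$, so $z^t\Pi_1z\sim(p_1/K)\chi_K^2$. By Hölder's and Minkowski's inequalities these fibres contribute $O(K^2p_1)$. Both terms are $o(p_1\mu)$. □

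**Proof of Theorem 3.1.** By (6.2), $\|x\|_\Omega^2/F(x)$ is within a factor $\kappa$ of
$$\frac{|\tilde x|^2}{|\tilde x|_\Pi^2}\cdot\frac{|Z|_\Pi^2}{f}.$$
Lemmas 6.1–6.3 give $\|x\|_\Omega^2/F(x)\approx1$. Thus some fixed $K,J,h$ give $e(F)\le\varepsilon$ far enough along the subsequence, a contradiction. □

### 6.2 Proof of Theorem 4.2

Fix $s\ge r+2$ with $r/(s-1)\le\varepsilon/2$. As before, it suffices to prove the assertion eventually along a subsequence of any sequence with $\min(m,\nu)\to\infty$. Since $d\to\infty$, (3.2) and the lemmas of Section 6.1 apply, with both matrix modes long.

By (6.1) and Lemma 6.1, we may work in the standardized coordinates. Denote the matrices $\Pi_i$ of the two matrix modes by $\Pi_A$ and $\Pi_B$, of orders $m$ and $p$. The ranges of $V$ and $\Pi_B$ form a uniformly distributed nested pair of subspaces.

The replicate mode contributes to (6.2) a scalar factor which, by Lemma 6.2, has reciprocal $\approx1$. Hence there are $\zeta_1,\zeta_2\approx1$ such that, for all matrices $z$,
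$$\zeta_1F(z)\le\mathrm{tr}(\Pi_Az\Pi_Bz^t)\le\zeta_2F(z). \tag{6.7}$$

Fix $X=x$ of full rank. Let $R_0$ be the residual of $x$ after orthogonal projection of its columns onto the range of $xV$. Then $R=(I-P)R_0$ and $R_0V=0$.

Let $v$ be orthogonal to the range of $xV$, and let $D$ be the quantity of Lemma 6.2 for $\Pi_A$ on the span of $v$ and that range. The vector $y=(I-P)v$ minimizes $y^tAy$ over $v+\mathrm{range}(xV)$. By Lemma 6.1,
$$|v|^2\le|y|^2\le\kappa D^2|v|^2,\qquad D^{-1}|v|^2\le y^t\Pi_Ay\le\kappa D|v|^2 .$$
Apply these bounds to the columns of $R_0$ and of $R_0\Pi_B^{1/2}$. These columns, and the range of $xV$, are functions of the row spaces of two initial segments of the stack defining $V$. Lemma 6.2 with $t=s+1$ gives
$$\frac{|R|^2}{|R_0|^2}\approx1,\qquad\frac{|R_0\Pi_B^{1/2}|^2}{\mathrm{tr}(\Pi_AR\Pi_BR^t)}\approx1 .$$

Given the range of $V$, multiplication by $\Pi_B^{1/2}$ changes the squared length of each nonzero row of $R_0$ by a factor with law $(p/K)\,\mathrm{Beta}\{(K-s)/2,(p-K)/2\}$. By convexity, $|R_0|^2/|R_0\Pi_B^{1/2}|^2\approx1$. Together with (6.7), this gives $|R_0|^2/F(R)\approx1$. Therefore
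$$\frac2{F(R)}-\frac{|R|^2}{F(R)^2}=\frac{\xi}{|R_0|^2},\qquad\xi\approx1\ \text{ uniformly in }x. \tag{6.8}$$

The range of $V$ has the law of the range of a $p\times s$ standard normal matrix $G$. Express $G$ in a basis of right singular vectors of $x$. For $j\le s$, let $G_1$ be its first $j$ rows and $G_2$ the others. Let $D_2$ be the rectangular diagonal matrix of the singular values of $x$ after the $j$-th. Theorem 9.1 of Halko, Martinsson and Tropp (2011) states that
$$|R_0|^2\le\tau_j(x)+|D_2G_2G_1^+|^2 ,$$
where $G_1^+$ is the Moore–Penrose inverse. Conditioning on $G_1$ and using Jensen's inequality, we get
$$E|R_0|^{-2}\ge c_j/\tau_j(x),\qquad c_j=E(1+|G_1^+|^2)^{-1}>0 .$$
The constant $c_j$ depends only on $j$ and $s$. For $j=r$ we have $E|G_1^+|^2=r/(s-r-1)$, so $c_r\ge1-r/(s-1)\ge1-\varepsilon/2$.

Also $|R_0|^2\ge\tau_s(x)$, because $x-R_0$ has rank $s$. Choose the tuning so that $E|\xi-1|\le c_s\varepsilon/4$ for all $x$. Then
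$$E\frac{\xi}{|R_0|^2}\ \ge\ E|R_0|^{-2}-\frac{c_s\varepsilon}{4\tau_s(x)}\ \ge\ \Big(1-\frac\varepsilon4\Big)E|R_0|^{-2}\ \ge\ \frac{1-3\varepsilon/4}{\tau_r(x)}. \tag{6.9}$$

We apply Proposition 2.1 with $\mathcal Lz=zV$ and $\mathcal Pz=(I-P)z(I-VV^+)$, whose rank is $d_0=(m-s)(p-s)$. To check integrability, note that the tuning can also be chosen so that each of the two terms on the left of (6.8) has expectation $O\{1/\tau_s(x)\}$. If $X_0$ consists of the first $s+1$ columns of $X$, then
$$1/\tau_s(X)\le\mathrm{tr}(X_0^tX_0)^{-1}.$$
Each diagonal entry of $(X_0^tX_0)^{-1}$ is conditionally the reciprocal of a noncentral $\chi^2_{m-s}$ variable. So the right side has mean at most $(s+1)/(m-s-2)$.

Since $(d_0-2)/d\to1$, (2.1) and (6.9) prove the first assertion. The others follow from $\tau_r(X)\le\|X\|_\Omega^2$, from $E\tau_r(X)\le d+\tau_r(\Theta)$, and from Jensen's inequality. □

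### 6.3 Proofs of Theorems 5.1 and 5.2

We return to the original model (1.1). Arrange the fibres along the longest mode as rows, so that $X$ is $(d/p)\times p$ and $Y$ is $N\times p$. Separate the last columns by writing $X=(X_-,X_*)$ and $Y=(Y_-,Y_*)$.

Both proofs use the submodel in which the other covariance factors are identities and
$$Y_*=Y_-\beta+\sigma z,\qquad X_*=X_-\beta+\theta+\sigma z'. \tag{6.10}$$
Here $X_-,Y_-,z,z'$ have independent standard normal entries, and $\beta,\theta,\sigma$ are the parameters.

**Proof of Theorem 5.1.** Let $x$ have one nonzero entry, equal to 1, in its last column. Then $\|x\|_\Omega^2=\eta=\sigma^{-2}$. Take independent priors $\eta\sim\mathrm{Gamma}(\alpha,1)$ and $\beta\sim\mathcal N(0,tI)$. The posterior expected value of $(\eta/F-1)^2$ is at least
$$1-E[\eta|Y]^2/E[\eta^2|Y]. \tag{6.11}$$

Let $l_j$ be the positive eigenvalues of $Y_-Y_-^t$. Given $Y_-$ and $\eta$, a rotation of $Y_*$ has independent coordinates $a_j\sim\mathcal N(0,tl_j+1/\eta)$, together with $\nu_*$ coordinates distributed as $\mathcal N(0,1/\eta)$. Let $Q$ be the sum of squares of the latter. The posterior density of $\eta$ is proportional to
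$$\eta^{\alpha+\nu_*/2-1}e^{-\eta(1+Q/2)}\prod_j\Big(1+\frac1{tl_j\eta}\Big)^{-1/2}\exp\Big\{-\frac{a_j^2}{2(tl_j+1/\eta)}\Big\}.$$
Write $\beta=t^{1/2}\beta_0$ with $\beta_0$ standard normal, and let $t\to\infty$. The product is at most one, and it converges almost surely to a positive limit free of $\eta$. By dominated convergence, (6.11) tends to $1/(\alpha+\nu_*/2+1)$. Fatou's lemma, followed by $\alpha\downarrow0$, gives $e(F)\ge2/(\nu_*+2)$.

For the second assertion we may assume that the risk is finite everywhere. Fix $\Omega$ and $x\ne0$, put $\Theta=tx$ in (2.3), and let $t\to\infty$. Then $X/t\to x$ and $t^2E\|X\|_\Omega^{-2}\to\|x\|_\Omega^{-2}$. By Fatou's lemma,
$$\limsup_{t\to\infty}\frac{\Delta(\delta^{SH})}{\Delta^{JS}}\le1-E\Big(\frac{\|x\|_\Omega^2}{F(x)}-1\Big)^2 .$$
Take the infimum over $x$ and $\Omega$. □

**Proof of Theorem 5.2.** Put $g=\delta-X$, so that $E\|g\|_\Omega^2\le C$ for all parameters. In (6.10), let $u=(-\beta^t,1)^t$. Then $\|g\|_\Omega^2\ge|gu|^2/\sigma^2$.

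Give $\beta$ and $\theta$ independent standard normal priors. Let $q_\sigma$ be the marginal density of $(X,Y)$, and let $M_\sigma=E[uu^t|X,Y]$. We have
$$\int\mathrm{tr}(gM_\sigma g^t)\,q_\sigma\le C\sigma^2 .$$

Given $(X_-,Y_-)$, the vector $(\beta,X_*,Y_*)$ is normal, with covariance continuous in $\sigma\ge0$. Since $N\le p-1$, the matrix $Y_-$ has full row rank almost surely. Hence the covariance of $(X_*,Y_*)$ is nonsingular even at $\sigma=0$. Thus $q_\sigma\to q_0>0$ and $M_\sigma\to M_0$ almost everywhere, and Fatou's lemma gives $gM_0=0$ almost everywhere.

At $\sigma=0$ the posterior of $\beta$ is a nondegenerate normal law on the affine space $\{Y_-\beta=Y_*\}$. So the range of $M_0$ is $\ker Y$. The rows of $g$ therefore lie in the row space of $Y$ outside a Lebesgue null set. This holds almost surely under every parameter.

Finally, fix any $(\Theta,\Omega)$ and standardize every mode. The inclusion of row spaces is preserved. On the $(p-N)$-dimensional orthogonal complement of the row space of $Y$, the rows of $\delta-\Theta$ agree with those of $X-\Theta$. Since $X$ is independent of $Y$, the risk is at least $(d/p)(p-N)$. That is, $\Delta(\delta)\le dN/p$. □
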